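\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\title{Phase coexistence and the $\nu^{2/3}$ scaling in the small noise limit of Variational Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
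We consider second order variational mean-field games with quadratic Hamiltonian and a non-convex local running cost. In the convex case, under a Fisher information assumption, Cosenza and Nenna expanded the minimal energy to first order in the diffusivity $\nu$ and found that the noise selects equilibria by their terminal entropy. We show that phase coexistence changes both the order and the criterion. For continuous costs of power growth that are affine on no interval, the $\Gamma$-limit is the convexified problem. The energy exceeds its limit by at least $c\nu^{2/3}$ if the initial density, or, for convex terminal costs, a limit equilibrium, lies in the coexistence region on a set of positive measure. This holds in every dimension and needs no regularity of the equilibrium. When vacuum coexists with a dense phase, a branching construction gives a matching upper bound for dilute data with more than two moments. In dimension one, for strictly dilute data and terminal costs that force strong convergence, we compute the coefficient of $\nu^{2/3}$ in closed form. The resulting selection principle can reverse the entropic one.
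\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification}. 49N80, 49J45, 49Q22, 49Q20.}

\tableofcontents

\section{Introduction}

A Mean-Field Game, in the sense of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, models the equilibrium of a continuum of identical players. Suppose that the Hamiltonian is quadratic and that each player pays for the density at its own position. The value function $u$ and the density $\rho$ then formally solve
\[
-\partial_tu-\frac\nu2\Delta u+\frac12|\nabla u|^2=L'(\rho),\qquad
\partial_t\rho-\frac\nu2\Delta\rho-\dive(\rho\nabla u)=0
\]
in $(0,1)\times\R^d$, with a given initial density $\rho_0$ and a terminal condition derived from a cost $G$. By \cite{BCDN}, the associated variational problem is to minimize
\begin{equation}\label{e:F}
\cF_\nu(\rho)=\cA(\rho)+\int_0^1\!\!\int_{\R^d}L(\rho_t)\,dx\,dt+G(\rho_1)
+\frac\nu2\bigl(\ent(\rho_1)-\ent(\rho_0)\bigr)+\frac{\nu^2}8\int_0^1I(\rho_t)\,dt
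\end{equation}
over curves in $\cP_2(\R^d)$ starting at $\rho_0$. Here $\cA$ is the Benamou--Brenier action, $\ent(\mu)=\int\mu\log\mu$, and $I$ is the Fisher information. We write $m_\nu=\inf\cF_\nu$ for $\nu>0$.

Cosenza and Nenna \cite{CN} recently determined the $\Gamma$-limit of \eqref{e:F} for convex $L$, allowing also nonlocal terms. Assuming that a limit minimizer of least terminal entropy has time-integrable Fisher information, they proved $m_\nu=m_0+\nu m_1+o(\nu)$ and showed that only minimizers of least terminal entropy survive. The last term of \eqref{e:F} is invisible in their expansion.

We ask what becomes of this expansion and of this selection when $L$ is not convex. The example to keep in mind is
\[
L(r)=r(1-r)^2,
\]
for players who seek company at low density and avoid it at high density. This cost meets every requirement of \cite{CN} except convexity. A crowd of density between $0$ and $1$ can now lower its cost by breaking into droplets of density $1$, and the Fisher information turns into a surface tension of order $\nu$. Heuristically, forming droplets of size $\ell$ costs $\ell^2$ in action and $\nu/\ell$ in surface energy. This suggests $\ell\sim\nu^{1/3}$ and an excess energy $\nu^{2/3}$, which is much larger than the entropy term.

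This balance is classical for branched microstructures in martensites \cite{KM} and type-I superconductors \cite{CKO,COS}. For uniaxial ferromagnets, the existence of an asymptotic constant was proved in \cite{OV}. In these works the microstructure develops around a constant state. In a mean-field game it has to be carried by an unknown flow, which may be rough. Liu, Pego and Slep\v cev \cite{LPS} showed, in a model without surface tension, that Wasserstein geodesics between bounded, compactly supported densities are limits of sprays of droplets. For games with aggregation, vanishing viscosity has been studied in the stationary case, where the mass concentrates at a point \cite{CC}. Rates for nonlocal couplings are the subject of \cite{CG}. We know of no earlier energy asymptotics for \eqref{e:F} with phase coexistence.

Let $L_*$ be the convex envelope of $L$, and let $W=L-L_*$. We call $\{W>0\}$ the coexistence region. Set
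\[
\cJ(\rho)=\cA(\rho)+\int_0^1\!\!\int L_*(\rho_t)\,dx\,dt+G(\rho_1),\qquad
m_0=\min\cJ,\qquad \mathcal U_0=\operatorname{argmin}\cJ .
\]
Our assumptions are taken from the following list.
\begin{itemize}
\item[(H1)] The measure $\rho_0\in\cP_2(\R^d)$ has finite entropy. The function $L\ge0$ is continuous on $[0,\infty)$, is affine on no interval, and satisfies $C^{-1}r^q-Cr\le L(r)\le C(r^q+r)$ for some $q>1$. The cost $G:\cP_2(\R^d)\to[0,\infty]$ is narrowly lower semicontinuous, $\ent$ is bounded above on each sublevel set of $G$, and $\cJ\not\equiv+\infty$.
\item[(H2)] $L$ vanishes exactly at $0$ and $1$, and is Lipschitz on $[0,1]$.
\item[(H3)] If $\mu_n\to\mu$ narrowly and $G(\mu_n)\to G(\mu)<\infty$, then $\mu_n\to\mu$ in $L^1$.
\end{itemize}
The conditions on $G$ in (H1) cover both the terminal costs of \cite{CN} and a prescribed target of finite entropy. Condition (H3) holds for a choice among finitely many such targets, and for the terminal costs of \cite{CN} whose local part is strictly convex.

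Our first theorem says that, in the coexistence region, no expansion of order $\nu$ is possible.

\begin{theorem}[Relaxation and lower bound]\label{th:lower}
Assume {\rm(H1)}. As $\nu\to0$, $\cF_\nu$ $\Gamma$-converges to $\cJ$ for uniform narrow convergence, and $m_\nu\to m_0$. Assume in addition one of the following:
\begin{itemize}
\item[\rm(a)] $\int W(\rho_0)\,dx>0$;
\item[\rm(b)] $G$ is convex for linear interpolation, and $\iint W(\bar\rho_t)\,dx\,dt>0$ for some $\bar\rho\in\mathcal U_0$.
\end{itemize}
Then
\[
\liminf_{\nu\to0}\nu^{-2/3}(m_\nu-m_0)>0 .
\]
\end{theorem}

Under (H2), $L_*$ vanishes on $[0,1]$. We call a probability density \emph{dilute} if it is at most $1$ and has a finite moment of some order greater than $2$. We call it \emph{strictly dilute} if moreover it is less than $1$ almost everywhere. Let $\mathcal V_0$ be the set of minimizers of $\mu\mapsto\frac12W_2^2(\rho_0,\mu)+G(\mu)$.

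\begin{theorem}[Scaling law]\label{th:upper}
Assume {\rm(H1)} and {\rm(H2)}, and that $\rho_0$ and some $\mu\in\mathcal V_0$ are dilute. Then $m_0=\frac12W_2^2(\rho_0,\mu)+G(\mu)$, and $m_\nu\le m_0+C\nu^{2/3}$ for small $\nu$. Consequently
\[
m_\nu-m_0\asymp\nu^{2/3}
\]
if $\rho_0$ is not a characteristic function. The same holds if $G$ is convex and the Wasserstein geodesic from $\rho_0$ to $\mu$ takes values in $(0,1)$ on a set of positive measure.
\end{theorem}

In dimension one the coefficient is explicit. Put
\[
\kappa=\int_0^1\sqrt{2L(r)/r}\,dr,\qquad c_*=1+\frac1{\sqrt2},
\]
and, for $\lambda\le1$,
\begin{equation}\label{e:Lambda}
\sigma=\sigma(\lambda)=\frac1{c_*+\sqrt{c_*^2-8\lambda/3}},\qquad
\Lambda(\lambda)=\sigma^{-2/3}\Bigl(1+4c_*\sigma-\frac43\lambda\sigma^2\Bigr).
\end{equation}
For strictly dilute $\rho_0$ and $\mu$ with quantile functions $X_0,X_1:(0,1)\to\R$, define $a_0=1/\rho_0(X_0)-1$, $a_1=1/\mu(X_1)-1$ and
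\[
\cB(\mu)=\int_0^1e\bigl(a_0(\omega),a_1(\omega)\bigr)\,d\omega,\qquad
e(a_0,a_1)=\Bigl(\frac{\kappa^2(a_0+a_1)^2}{32}\Bigr)^{1/3}
\Lambda\Bigl(\frac{(a_1-a_0)^2}{(a_1+a_0)^2}\Bigr).
\]
We have $\cB(\mu)\le C\int(\rho_0^{1/3}+\mu^{1/3})\,dx$, which is finite by the moment assumption.

\begin{theorem}[Expansion and selection principle]\label{th:exact}
Let $d=1$. Assume {\rm(H1)--(H3)}, and that $\rho_0$ and all elements of $\mathcal V_0$ are strictly dilute. Then
\[
\boxed{\,m_\nu=m_0+\nu^{2/3}\min_{\mathcal V_0}\cB+o(\nu^{2/3})\quad\text{as }\nu\to0.\,}
\]
If $\nu_n\to0$ and $\cF_{\nu_n}(\rho^n)\le m_{\nu_n}+o(\nu_n^{2/3})$, then each cluster point of $(\rho^n)$ is the geodesic from $\rho_0$ to a minimizer of $\cB$ in $\mathcal V_0$.
\end{theorem}

For instance, let $L(r)=r(1-r)^2$, and require a strictly dilute crowd on the line to be distributed as $\rho_0$ again at time $1$. Then
\[
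m_\nu=\frac32\bigl((1+\sqrt2)\,\nu\bigr)^{2/3}\int_\R\rho_0^{1/3}(1-\rho_0)^{2/3}\,dx+o(\nu^{2/3}).
\]
In Section \ref{sec:example} we return to the choice, considered in \cite{CN}, between translating and dilating a Gaussian. The entropy prefers the dilation, whereas $\cB$ prefers the translation.

A few words on the proofs. The difficulty in Theorem \ref{th:lower} is that the limit flow has no known regularity, so that stability estimates for the continuity equation are not available. We compare a competitor and a limit minimizer after running the heat flow on both, using an inequality of Baradat and Monsaingeon \cite{BM}. Their Jensen--Shannon divergence would be conserved if they had the same velocity, and no derivative of the velocity appears in its evolution.

For Theorem \ref{th:upper} we group the players hierarchically and replace each group by a small dense ball. Such balls may overlap. We remove the overlaps by running the one-phase Stefan flow for an infinite time, in the spirit of partial balayage \cite{GS}. This increases neither the action nor the total variation, the latter by the estimates of \cite{DMSV}.

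Theorem \ref{th:exact} rests on a cell problem which is related to the one of Goldman \cite{G}. He found the optimal tree joining one Dirac mass to an interval, when the available time is long enough. The dyadic trees, the recursion over subtrees and the constant $c_*=1/(2-\sqrt2)$ all appear in his paper. We need long intervals carrying different densities at the two end times, which his theorem does not cover, so we prove the required inequality directly.

We do not prove a matching upper bound outside the dilute setting, and we do not identify the constant for $d\ge2$. Branching is a feature of our competitors; we make no claim about the fine geometry of minimizers.

Section \ref{sec:pre} gathers the basic estimates. Theorems \ref{th:lower}, \ref{th:upper} and \ref{th:exact} are proved in Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:one}, respectively.

\section{Preliminaries}\label{sec:pre}

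\subsection{Notation}
We assume (H1) from now on, and we write $\eps=\nu^{1/3}$. Absolutely continuous measures are identified with their densities; for the others, $\int L(\mu)=\int L_*(\mu)=+\infty$. The action $\cA(\rho)$ is the minimum of $\frac12\iint|v|^2\,d\rho_t\,dt$ under the constraint $\partial_t\rho+\dive(\rho v)=0$. Convergence of curves means narrow convergence, uniformly in time. We denote by $\tau_h$ the centered Gaussian density with covariance $h\,\mathrm{Id}$, and by $|D\mu|$ the total variation of a density $\mu$. The functional $I(\mu)=4\int|\nabla\sqrt\mu|^2$ is defined for all nonnegative $\mu\in L^1$. It is subadditive and does not increase under convolution with a probability measure.

\subsection{Compactness and entropy}
Along a curve starting at $\rho_0$ we have $\int|x|^2d\rho_t\le C(1+\cA(\rho))$. Sequences of such curves with bounded action are relatively compact \cite[Proposition 3.2]{CN}, and each of the three terms of $\cJ$ is lower semicontinuous. In particular $\mathcal U_0\ne\emptyset$.

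Recall that $\ent(\mu)\ge-\pi\int|x|^2d\mu$, and that $\ent$ is narrowly lower semicontinuous on sets with bounded second moments. For small $\nu$, a bound on $\cF_\nu(\rho)$ therefore bounds $\cA(\rho)$, $G(\rho_1)$ and $|\ent(\rho_1)|$. For such curves,
\begin{equation}\label{e:split}
\cF_\nu(\rho)=\cJ(\rho)+\iint W(\rho_t)\,dx\,dt+\frac{\nu^2}8\int_0^1I(\rho_t)\,dt+O(\nu).
\end{equation}
Pinsker's inequality gives the following bound for the Jensen--Shannon divergence:
\begin{equation}\label{e:JS}
\mathcal D(\mu,\mu'):=\ent(\mu)+\ent(\mu')-2\ent\Bigl(\frac{\mu+\mu'}2\Bigr)\ge\frac14\|\mu-\mu'\|_{L^1}^2 .
\end{equation}

\subsection{Heat flow}

\begin{lemma}\label{lem:heat}
Let $\rho$ be a curve with finite action whose endpoints have finite entropy. Let $h>0$ and $0<\delta\le\delta'<1$, and set
\[
\varphi(t)=\min\Bigl\{\frac t\delta,\,1,\,\frac{1-t}{1-\delta'}\Bigr\},\qquad p_t=\rho_t*\tau_{h\varphi(t)}.
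\]
Then $p$ has the same endpoints as $\rho$, and
\[
\cA(p)+\frac{h^2}8\int_0^1\dot\varphi^2I(p_t)\,dt\le\cA(\rho)
+\frac h{2\delta}\bigl(\ent\rho_0-\ent p_\delta\bigr)
+\frac h{2(1-\delta')}\bigl(\ent\rho_1-\ent p_{\delta'}\bigr).
\]
\end{lemma}
\begin{proof}
By \cite[Lemma 3.5]{CN}, which adapts \cite[Lemma 4.1]{BM}, the curve $\tilde p_t=\rho_t*\tau_{ht}$ satisfies
\[
\cA(\tilde p)+\frac{h^2}8\int_0^1I(\tilde p_t)\,dt+\frac h2(\ent\tilde p_1-\ent\rho_0)\le\cA(\rho).
\]
Apply this on $[0,\delta]$ after rescaling time, and on $[\delta',1]$ after rescaling and reversing time. On $[\delta,\delta']$ the kernel is fixed, and convolution does not increase the action.
\end{proof}

\begin{lemma}\label{lem:shift}
For nonnegative $\mu\in L^1(\R^d)$ and $h>0$,
\begin{align*}
\|\mu*\tau_h-\mu\|_{L^1}&\le\int\|\mu(\cdot+\sqrt h\,z)-\mu\|_{L^1}\,\tau_1(z)\,dz,\\
h\,I(\mu*\tau_h)&\le\frac12\int|z|^2\|\mu(\cdot+2\sqrt h\,z)-\mu\|_{L^1}\,\tau_1(z)\,dz .
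\end{align*}
In particular, both left-hand sides are at most $C\sqrt h\,|D\mu|$.
\end{lemma}
\begin{proof}
The first bound is immediate. For the second, let $\mu_\pm=\mu(x\pm\sqrt h\,z)$. Then
\[
\nabla(\mu*\tau_h)(x)=\frac1{2\sqrt h}\int z\,(\mu_+-\mu_-)\,\tau_1(z)\,dz .
\]
Use $|\mu_+-\mu_-|\le|\mu_+-\mu_-|^{1/2}(\mu_++\mu_-)^{1/2}$ and the Cauchy--Schwarz inequality, divide by $\mu*\tau_h(x)$, and integrate in $x$.
\end{proof}

\section{Relaxation and lower bound}\label{sec:lower}

\subsection{The $\Gamma$-limit}

\begin{proof}[Proof of the first part of Theorem \ref{th:lower}]
Formula \eqref{e:split} and the lower semicontinuity of $\cJ$ give the $\Gamma$-$\liminf$ inequality, as well as $m_\nu\ge m_0-C\nu$. It remains to construct recovery sequences.

Let $\cJ(\rho)<\infty$ and $p^\nu_t=\rho_t*\tau_{\nu\min\{t,1-t\}}$. By the growth of $L$, the curve $\rho$ belongs to $(L^1\cap L^q)((0,1)\times\R^d)$, and $p^\nu\to\rho$ in this space. With Lemma \ref{lem:heat} we get
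\[
\limsup_{\nu\to0}\cF_\nu(p^\nu)\le\cF_0(\rho),\qquad\limsup_{\nu\to0}\cJ(p^\nu)\le\cJ(\rho).
\]
The $\Gamma$-$\limsup$ is lower semicontinuous. It therefore suffices to fix one of the curves $p=p^\nu$ and a number $\eta>0$, and to approximate $p$ by curves $\tilde p$ with $\cF_0(\tilde p)\le\cJ(p)+3\eta$. We do so by the usual lamination.

The density $p$ is continuous and positive in $(0,1)\times\R^d$, so its optimal velocity $v$ is in $L^2_{\rm loc}$. Consider an $L^2$-Lebesgue point of $v$, at which $p=r$ and $v=\bar v$. Choose $r_1,r_2>0$ and $\theta\in(0,1)$ with
\[
\theta r_1+(1-\theta)r_2=r,\qquad\theta L(r_1)+(1-\theta)L(r_2)<L_*(r)+\eta r .
\]
Let $\Theta$ be a periodic Lipschitz function whose derivative equals $r_1-r$ and $r_2-r$ in the proportions $\theta$ and $1-\theta$. Let $Q$ be a space-time cube centered at our point, and let $\chi\in C_c^\infty(Q;[0,1])$. Set $\zeta=k^{-1}\chi\,\Theta(k(x_1-\bar v_1t))$ and
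\[
\tilde p=p+\partial_1\zeta,\qquad
\tilde\jmath=pv+\bar v\,\partial_1\zeta-(\partial_t\zeta+\bar v\cdot\nabla\zeta)\,\mathbf e_1 .
\]
Then $\partial_t\tilde p+\dive\tilde\jmath=0$ and $\tilde\jmath=\tilde p\,\bar v+p(v-\bar v)+O(1/k)$. For small $Q$ and large $k$, the density $\tilde p$ lies between $\frac12\min r_i$ and $2\max r_i$ in $Q$. Hence, for every small enough $Q$, we can take $\chi$ close to $\mathbf 1_Q$ and then $k$ large to obtain
\[
\int_Q\frac{|\tilde\jmath|^2}{2\tilde p}+L(\tilde p)\le\int_Q\frac{p|v|^2}2+L_*(p)+2\eta p .
\]
By Vitali's theorem, there are finitely many disjoint cubes of this kind outside which the integral of $W(p)$ is less than $\eta$. Modifying $p$ in these cubes gives $\cF_0(\tilde p)\le\cJ(p)+3\eta$, and $\tilde p\to p$ as $k\to\infty$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the second part of Theorem \ref{th:lower}]
Suppose that the conclusion fails. Then there are $\nu_n\to0$ and curves $\rho^n$ with $\cF_{\nu_n}(\rho^n)\le m_0+o(h_n)$, where $h_n=\nu_n^{2/3}$. By \eqref{e:split},
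\begin{equation}\label{e:small}
\cJ(\rho^n)-m_0+\iint W(\rho^n)+\nu_n^2\int_0^1I(\rho^n_t)\,dt=o(h_n).
\end{equation}
Along a subsequence, $\rho^n\to\hat\rho\in\mathcal U_0$. The three lower semicontinuous terms of $\cJ(\rho^n)$ then converge separately.

\emph{Step 1: there are no oscillations at scale $\sqrt{h_n}$.}
Let $\tilde\rho^n_t=\rho^n_t(\cdot+z_n(t))$, where $z_n$ is measurable and $|z_n|\le C\sqrt{h_n}$. We claim that $\tilde\rho^n-\rho^n\to0$ in $L^1((0,1)\times\R^d)$.

Following \cite{Mo}, set $\Phi(r)=\int_0^r\sqrt{W(s)/s}\,ds$. By the Cauchy--Schwarz inequality and \eqref{e:small},
\[
\iint|\nabla\Phi(\rho^n)|=o(h_n/\nu_n)=o(h_n^{-1/2}).
\]
Thus $\iint|\Phi(\tilde\rho^n)-\Phi(\rho^n)|\to0$. Moreover $\iint L_*(\tilde\rho^n)=\iint L_*(\rho^n)\to\iint L_*(\hat\rho)$, and $\frac12(\rho^n+\tilde\rho^n)\to\hat\rho$. By lower semicontinuity, $\iint\Xi(\rho^n,\tilde\rho^n)\to0$, where
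\[
\Xi(r,r')=L_*(r)+L_*(r')-2L_*\Bigl(\frac{r+r'}2\Bigr)+|\Phi(r)-\Phi(r')|\ge0 .
\]
If $\Xi(r,r')=0$ with $r<r'$, then $L=L_*$ is affine on $[r,r']$, which (H1) excludes. Since $\Xi$ is continuous and both sequences are bounded in $L^q$ and tight, the claim follows.

By Lemma \ref{lem:shift} and dominated convergence, every continuous $\varphi:[0,1]\to[0,1]$ that is positive in $(0,1)$ now satisfies
\begin{equation}\label{e:noosc}
\int_0^1\Bigl(\|\rho^n_t*\tau_{h_n\varphi(t)}-\rho^n_t\|_{L^1}+h_n\varphi(t)\,I(\rho^n_t*\tau_{h_n\varphi(t)})\Bigr)dt\to0 .
\end{equation}
This also holds with a fixed $\bar\rho\in\mathcal U_0$ in place of $\rho^n$, by the continuity of translations in $L^1$.

\emph{Step 2: the entropy near the initial time.}
Fix $\delta\in(0,1)$. Let $p^n$ be the curve given by Lemma \ref{lem:heat} for $\rho^n$, with $h=h_n$ and $\delta'=\delta$. Convolution does not increase $\int L_*$, so
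\[
m_0\le\cJ(p^n)\le\cJ(\rho^n)+\frac{h_n}{2\delta(1-\delta)}\Bigl((1-\delta)\ent\rho_0+\delta\ent\rho^n_1-\ent p^n_\delta\Bigr).
\]
Together with \eqref{e:small}, this gives
\begin{equation}\label{e:step2}
\cJ(p^n)\le m_0+C_\delta h_n,\qquad
\limsup_n\ent(\rho^n_\delta*\tau_{h_n})\le\ent\rho_0+C\delta ,
\end{equation}
with $C$ independent of $\delta$. The same bounds hold with any $\bar\rho\in\mathcal U_0$ in place of $\rho^n$.

\emph{Step 3: case {\rm(a)}.}
Use \eqref{e:small}, and \eqref{e:noosc} with $\varphi=1$. Along a subsequence, for almost every $t$,
\[
\|\rho^n_t*\tau_{h_n}-\rho^n_t\|_{L^1}+\int W(\rho^n_t)\to0 .
\]
By \eqref{e:step2}, we can choose $t_k\to0$ and $n_k\to\infty$ such that this quantity tends to zero along $(t_k,n_k)$, and such that $\mu_k=\rho^{n_k}_{t_k}*\tau_{h_{n_k}}$ satisfies $\limsup_k\ent\mu_k\le\ent\rho_0$. Since $\mu_k\to\rho_0$ narrowly with bounded second moments, $\mathcal D(\mu_k,\rho_0)\to0$. By \eqref{e:JS}, $\mu_k\to\rho_0$ in $L^1$, and hence $\rho^{n_k}_{t_k}\to\rho_0$ in $L^1$. Fatou's lemma yields $\int W(\rho_0)=0$, contrary to (a).

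\emph{Step 4: case {\rm(b)}.}
Let $p=p^n$ be as in Step 2, and let $\bar p$ be the curve obtained in the same way from the minimizer $\bar\rho$ in (b). Denote their optimal velocities by $v$ and $\bar v$. We use the identity
\begin{equation}\label{e:id}
\frac{p\bar p}{p+\bar p}|v-\bar v|^2=p|v|^2+\bar p|\bar v|^2-\frac{|pv+\bar p\bar v|^2}{p+\bar p}.
\end{equation}
The curve $\frac12(p+\bar p)$ has flux $\frac12(pv+\bar p\bar v)$, and its energy $\cJ$ is at least $m_0$. By the convexity of $L_*$ and $G$ and by \eqref{e:step2},
\[
\iint\frac{p\bar p}{p+\bar p}|v-\bar v|^2\le C_\delta h_n .
\]
On compact subintervals of $(0,1)$, the three curves have bounded Fisher information. The chain rule for the entropy \cite[Section 10.1.2 and Theorem 10.4.6]{AGS} thus applies, and gives
\[
\frac d{dt}\mathcal D(p_t,\bar p_t)=\int\frac{p\bar p}{p+\bar p}\,(v-\bar v)\cdot(\nabla\log p-\nabla\log\bar p)\,dx .
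\]
Apply the Cauchy--Schwarz inequality, and then \eqref{e:id} with the logarithmic gradients in place of the velocities. For $\delta\le t<1$ we find
\[
\mathcal D(p_t,\bar p_t)\le\mathcal D(p_\delta,\bar p_\delta)+\Bigl(C_\delta h_n\int_\delta^t\bigl(I(p_s)+I(\bar p_s)\bigr)ds\Bigr)^{1/2}.
\]
The last term tends to zero by \eqref{e:noosc}. By \eqref{e:step2} and lower semicontinuity,
\[
\limsup_n\mathcal D(p_\delta,\bar p_\delta)\le g(\delta):=2\ent\rho_0+C\delta-2\ent\Bigl(\frac{\hat\rho_\delta+\bar\rho_\delta}2\Bigr).
\]
In particular $g\ge0$, and $g(\delta)\to0$ as $\delta\to0$, again by lower semicontinuity. From \eqref{e:JS} and \eqref{e:noosc} we conclude that
\[
\limsup_n\int_0^1\|\rho^n_t-\bar\rho_t\|_{L^1}\,dt\le2\delta+2\sqrt{g(\delta)} .
\]
Hence $\rho^n\to\bar\rho$ in $L^1$. Fatou's lemma and \eqref{e:small} give $\iint W(\bar\rho)=0$, contrary to (b).
\end{proof}

\section{Upper bound in every dimension}\label{sec:upper}

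For the remainder of the paper we also assume (H2).

\subsection{Hierarchical interpolation}\label{sec:hier}
Let $Y_0,Y_1$ be random vectors in $\R^d$ with finite moments of order $2+2\beta$, where $\beta>0$. Suppose that their joint law is concentrated on a monotone set, and put $Z=Y_0+Y_1$. The next lemma is a nested form of Pierce's quantization bound \cite{P}.

\begin{lemma}\label{lem:pierce}
There are nested partitions $\cZ_j$, $j\ge0$, of the probability space into at most $2^{(j+1)d}$ preimages of boxes under $Z$, with the following property. If $\mathcal Q$ is a finite partition of an event $B$ that refines $\cZ_j$ on $B$, then
\[
\E\bigl[|Y_i-\E(Y_i\mid\mathcal Q)|^2;B\bigr]\le C4^{-j}\,\E\bigl[(1+|Z|)^{2+2\beta};B\bigr],\qquad i=0,1 .
\]
\end{lemma}
\begin{proof}
Divide $(-1,1)$ into intervals of length $2^{-j}$, and pull them back to $\R$ by the map $x\mapsto\operatorname{sgn}(x)(1-(1+|x|)^{-\beta})$. Each $x$ lies within $\beta^{-1}2^{-j}(1+|x|)^{1+\beta}$ of the endpoint of its interval nearest to $0$. Products of these intervals define $\cZ_j$, and the estimate follows with $Z$ in place of $Y_i$.

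By monotonicity, two realizations satisfy $|Y_i-Y_i'|\le|Z-Z'|$. A variance is half the mean square difference of two independent copies, so on each cell the variance of $Y_i$ is at most that of $Z$.
\end{proof}

Let $\mathcal Q_0,\mathcal Q_1,\dots$ be finite partitions, each refining the previous one. We call the cells of $\mathcal Q_0$ \emph{roots}. Write $\E_k=\E(\cdot\mid\mathcal Q_k)$ and $\Delta_k=\E_{k+1}-\E_k$, and assume that $\E_kY_i\to Y_i$ in $L^2$. Let $s,s'>0$ be constant on each root, with $s+s'\le1$, and set
\[
s_k=2^{-3k/2}s,\quad s_k'=2^{-3k/2}s',\quad
\alpha_k(t)=\Bigl(1-\frac t{s_k}\Bigr)_+,\quad
\alpha_k'(t)=\Bigl(1-\frac{1-t}{s_k'}\Bigr)_+ .
\]
We join $Y_0$ to $Y_1$ by
\begin{equation}\label{e:Y}
Y_t=\E_0\bigl[(1-t)Y_0+tY_1\bigr]+\sum_{k\ge0}\bigl(\alpha_k(t)\Delta_kY_0+\alpha'_k(t)\Delta_kY_1\bigr).
\end{equation}
When $s_k\le t\le1-s_k'$ on a root, $Y_t$ is constant on the cells of $\mathcal Q_k$ in that root. The terms with different $k$ are orthogonal, and $\dot\alpha_k\dot\alpha_k'=0$ almost everywhere. Therefore
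\begin{equation}\label{e:kin}
\E\int_0^1|\dot Y_t|^2dt-\E|Y_1-Y_0|^2
=\sum_{k\ge0}\E\Bigl[\frac{|\Delta_kY_0|^2}{s_k}+\frac{|\Delta_kY_1|^2}{s_k'}-|\Delta_k(Y_1-Y_0)|^2\Bigr].
\end{equation}

\subsection{Removing overlaps and smoothing}

\begin{lemma}\label{lem:stefan}
Let $(\mu_t)$ be a curve with finite action and with $\mu_0,\mu_1\le1$. Suppose that, for almost every $t$, $\mu_t$ is a bounded $BV$ density with values in $\{0\}\cup[1,\infty)$. Then there is a curve $\rho$ with the same endpoints such that $\cA(\rho)\le\cA(\mu)$ and $\rho_t\le1$ for all $t$. For almost every $t$, $\rho_t$ is a characteristic function and $|D\rho_t|\le|D\mu_t|$.
\end{lemma}
\begin{proof}
Let $U(r)=r\log r-r+1$ for $r\ge1$ and $U(r)=0$ for $r\le1$, and let $\mathcal H(\mu)=\int U(\mu)$. The pressure is $rU'(r)-U(r)=(r-1)_+$. Since $(r-1)_+/r^{1-1/d}$ is nondecreasing, $U$ satisfies McCann's condition \cite{Mc}.

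By \cite[Proposition 9.3.9 and Theorem 11.2.1]{AGS}, the gradient flow $S_u$, $u\ge0$, of $\mathcal H$ is a semigroup of $W_2$-contractions on $\cP_2(\R^d)$. It is the limit of the minimizing movement scheme, it fixes the minimizers of $\mathcal H$, namely the densities bounded by $1$, and it satisfies
\begin{equation}\label{e:decay}
\mathcal H(S_u\mu)\le\frac{W_2^2(\mu,\mu_0)}{2u}.
\end{equation}

Let $\mathcal C_M$ be the set of probability densities with values in $\{0\}\cup[1,\infty)$ and total variation at most $M$. It is narrowly closed, by compactness in $BV$. We check that one step of the scheme preserves it. Let $\mu\in\mathcal C_M\cap\cP_2$, and let $\mu^+$ minimize $\frac1{2h}W_2^2(\cdot,\mu)+\mathcal H$. By \cite[Theorem 1.1]{DMSV}, such a step does not increase the total variation for any convex integrand, so $|D\mu^+|\le M$. By \cite[Lemma 10.1.2 and Theorem 10.4.6]{AGS}, we have $(\mu^+-1)_+\in W^{1,1}$, and the optimal map $T$ from $\mu^+$ to $\mu$ satisfies
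\[
\mu^+(T-\mathrm{id})=h\nabla(\mu^+-1)_+ .
\]
Thus $T=\mathrm{id}$ almost everywhere on $E=\{0<\mu^+<1\}$. As $\mu$ is absolutely continuous, $T$ is injective outside a $\mu^+$-null set. It follows that $\mu=\mu^+$ almost everywhere on $E$, which forces $|E|=0$.

The curves $t\mapsto S_u\mu_t$ have the same endpoints as $\mu$, and action at most $\cA(\mu)$. Let $\rho$ be a cluster point as $u\to\infty$. By \eqref{e:decay} and lower semicontinuity, $\rho_t\le1$ for all $t$. For almost every $t$ we also have $\rho_t\in\mathcal C_{|D\mu_t|}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\rho$ join $\rho_0$ to $\mu$, with $\rho_t\le1$ for all $t$ and $\cA(\rho)\le M$. Write $\rho_t=\rho_t'+\rho_t''$ with nonnegative summands. For $0<\gamma\le1$ and $\nu<1/2$,
\begin{multline*}
m_\nu\le\cA(\rho)+G(\mu)+\int_0^1\Bigl(\frac{\nu^2}8I(\rho_t')+\int L(\rho_t)\,dx\Bigr)dt\\
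+C\nu\int_0^1\bigl(\gamma^{-1}|D\rho_t''|+\gamma|D\rho_t|\bigr)dt+C_M\nu ,
\end{multline*}
where $C$ depends only on $d$ and $L$.
\end{lemma}
\begin{proof}
Take the curve $p$ of Lemma \ref{lem:heat} with $h=\gamma^2\nu^2$ and $\delta=1-\delta'=\gamma^2\nu$. Then $h|\dot\varphi|=\nu$ outside $[\delta,\delta']$. All the entropies involved lie in $[-C_M,0]$, because all the densities are at most $1$. Hence the action of $p$, plus its Fisher term outside $[\delta,\delta']$, is at most $\cA(\rho)+C_M\nu$. The running cost outside $[\delta,\delta']$ is $O(\nu)$, since $L(r)\le Cr$ on $[0,1]$.

For $t\in[\delta,\delta']$, Lemma \ref{lem:shift} and the Lipschitz bound on $L$ give
\[
I(p_t)\le I(\rho_t')+\frac C{\gamma\nu}|D\rho_t''|,\qquad
\int L(p_t)\le\int L(\rho_t)+C\gamma\nu|D\rho_t| .
\]
Adding these estimates bounds $\cF_\nu(p)$ as claimed.
\end{proof}

\subsection{The scaling law}

\begin{proof}[Proof of Theorem \ref{th:upper}]
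The geodesic between two densities bounded by $1$ is bounded by $1$ \cite{Mc}, and $L_*=0$ on $[0,1]$. Since $\cJ(\rho)\ge\frac12W_2^2(\rho_0,\rho_1)+G(\rho_1)$ for all curves, we obtain the formula for $m_0$. We also see that the geodesic from $\rho_0$ to $\mu$ belongs to $\mathcal U_0$. As $W=L>0$ on $(0,1)$, the lower bounds follow from Theorem \ref{th:lower}.

For the upper bound, let $(Y_0,Y_1)$ be an optimal coupling of $\rho_0$ and $\mu$. Choose $j$ with $2^{-j}\le\eps<2^{1-j}$, and define $Y_t$ by \eqref{e:Y} with $\mathcal Q_k=\cZ_{j+k}$ and $s=s'=1/2$. By Lemma \ref{lem:pierce}, $\E|\Delta_kY_i|^2\le C\eps^24^{-k}$. Then \eqref{e:kin} gives
\[
\E\int_0^1|\dot Y_t|^2dt\le W_2^2(\rho_0,\mu)+C\eps^2 .
\]

Let $\phi_k$ be the random variable equal, on each cell of $\mathcal Q_k$, to the probability of that cell. With $B_1$ the unit ball, put
\[
r_k=\min\bigl\{\eps2^{-k},(\phi_k/|B_1|)^{1/d}\bigr\}.
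\]
By H\"older's inequality, $\E\,r_k^{-1}\le2^k/\eps+C(\#\mathcal Q_k)^{1/d}\le C2^k/\eps$.

For $k\ge1$, consider the two time intervals $(s_k,s_{k-1})$ and $(1-s_{k-1},1-s_k)$. On each of them set $R_t=r_k(\theta(1-\theta))^{2/3}$, where $\theta\in(0,1)$ is the affine parameter of $t$ in the interval. At all other times set $R_t=0$. Let $\xi$ be uniform in $B_1$ and independent of $(Y_0,Y_1)$, and let $\mu_t$ be the law of $Y_t+R_t\xi$.

On these intervals, $\mu_t$ is a finite sum of characteristic functions of balls, each multiplied by a number that is at least $1$. Moreover $|D\mu_t|\le d\,\E R_t^{-1}$. The function $(\theta(1-\theta))^{2/3}$ has a square integrable derivative and an integrable reciprocal. Since $\xi$ is centered,
\[
\cA\bigl((\mu_t)_t\bigr)\le\frac12W_2^2(\rho_0,\mu)+C\eps^2+C\sum_k\frac{\eps^24^{-k}}{s_k},\qquad
\int_0^1|D\mu_t|\,dt\le C\sum_k\frac{2^ks_k}\eps .
\]
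Both series converge. Apply Lemma \ref{lem:stefan}, and then Lemma \ref{lem:smooth} with $\rho'=0$ and $\gamma=1$. As $L$ vanishes at $0$ and $1$, we get
\[
m_\nu\le m_0+C\eps^2+C\nu/\eps+C\nu\le m_0+C\nu^{2/3}.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $m_\nu-m_0\asymp\nu^{2/3}$, and let $\cF_\nu(\rho^\nu)\le m_0+C\nu^{2/3}$. By \eqref{e:split}, $\iint W(\rho^\nu)\le C\nu^{2/3}$, so the phases do separate. Moreover
\[
\int_0^1I(\rho^\nu_t)\,dt\asymp\nu^{-4/3}.
\]
The upper bound again comes from \eqref{e:split}. The lower bound follows from $m_{K\nu}\le\cF_{K\nu}(\rho^\nu)$ with a large fixed $K$.
\end{remark}

\section{Energy expansion in dimension one}\label{sec:one}

Here $d=1$. If $X_t$ is the quantile function of $\rho_t$, then $\cA(\rho)=\frac12\int_0^1\|\dot X_t\|^2_{L^2(0,1)}dt$. On curves with bounded energy we can thus write
\begin{equation}\label{e:excess}
\cF_\nu(\rho)=\frac12W_2^2(\rho_0,\rho_1)+G(\rho_1)+\mathcal R_\nu(\rho)+O(\nu),
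\end{equation}
where
\[
\mathcal R_\nu(\rho)=\frac12\int_0^1\|\dot X_t-(X_1-X_0)\|^2dt
+\int_0^1\!\!\int_\R\Bigl(\frac{\nu^2}8\frac{|\partial_x\rho_t|^2}{\rho_t}+L(\rho_t)\Bigr)dx\,dt .
\]
The last integrand is at least $\nu\sqrt{L(\rho_t)/(2\rho_t)}\,|\partial_x\rho_t|$. A transition between $0$ and $1$ therefore costs at least $\nu\kappa/2$, as in \cite{Mo}.

\subsection{The cell problem}
For $\lambda\le1$ let $V(\phi)=4c_*\phi^{3/2}-\frac43\lambda\phi^3$. The derivative of $(1+V(\phi))/\phi$ has the sign of $-1+2c_*\phi^{3/2}-\frac83\lambda\phi^3$. The first critical point is thus $\sigma(\lambda)^{2/3}<1$, and the value there is $\Lambda(\lambda)$. There is at most one other critical point. The value at $\phi=1$ exceeds the value at $\phi=1/2$ by $1-\lambda\ge0$, so
\begin{equation}\label{e:min}
1+V(\phi)\ge\Lambda(\lambda)\,\phi\qquad\text{for }0<\phi\le1 .
\end{equation}

\begin{lemma}\label{lem:tree}
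Let an interval of length $\phi$ be divided by finitely many successive cuts into pieces of length at most $1$, called leaves. Charge $V(\psi)$ for a leaf of length $\psi$. For a cut of an interval of length $\psi$ into parts $\psi_1$ and $\psi_2$, charge
\[
\theta+4\psi\psi_1\psi_2\,(\theta^{-1}-\lambda),
\]
where $\theta\in(0,1]$ may depend on the cut. Then the total charge $\mathcal T$ satisfies
\[
\mathcal T\ge V(\phi)\qquad\text{and}\qquad1+\mathcal T\ge\Lambda(\lambda)\,\phi .
\]
\end{lemma}
\begin{proof}
Let $\psi_1+\psi_2=1$ and $x=\sqrt{\psi_1}+\sqrt{\psi_2}\in(1,\sqrt2]$. Then
\[
\frac{\sqrt{\psi_1\psi_2}}{1-\psi_1^{3/2}-\psi_2^{3/2}}=\frac{x+1}{(x-1)(x+2)}\ge c_* ,
\]
since the middle expression is decreasing and equals $c_*$ at $\sqrt2$. Now use homogeneity and the identity $3\psi\psi_1\psi_2=\psi^3-\psi_1^3-\psi_2^3$. The charge of any cut is at least
\[
4\sqrt{\psi\psi_1\psi_2}-4\lambda\psi\psi_1\psi_2\ge V(\psi)-V(\psi_1)-V(\psi_2).
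\]
Summing over the cuts proves the first inequality. By \eqref{e:min}, the second follows when $\phi\le1$.

For $\phi>1$ we use induction on the number of cuts. Let the first cut have charge $g$ and parts $\phi_1\le\phi_2$. Let $\mathcal T_1,\mathcal T_2$ be the total charges of these parts. Note that $4\phi\phi_1\phi_2\ge2\phi_1$ and $\theta^{-1}-\lambda\ge0$.

If $\phi_1\ge1/2$, then $g\ge2-\lambda\ge1$. Thus $1+\mathcal T\ge(1+\mathcal T_1)+(1+\mathcal T_2)$, and induction concludes.

Otherwise write $\phi_1=z^2/2$ with $0<z<1$. By induction it suffices to show that $g+\mathcal T_1\ge\Lambda\phi_1$. The first inequality of the lemma and \eqref{e:min} at $1/2$ give
\[
g\ge2z-\lambda z^2,\qquad
\mathcal T_1\ge\sqrt2c_*z^3-\frac\lambda6z^6,\qquad
\Lambda\phi_1\le z^2\Bigl(1+\sqrt2c_*-\frac\lambda6\Bigr).
\]
The resulting lower bound for $g+\mathcal T_1-\Lambda\phi_1$ is decreasing in $\lambda$. At $\lambda=1$ it equals
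\[
z(1-z)\Bigl[2-(1+\sqrt2)z+\frac{z+z^2+z^3+z^4}6\Bigr].
\]
The bracket is decreasing on $[0,1]$, and its value at $z=1$ is $\frac53-\sqrt2>0$.
\end{proof}

Given $y\in H^1(0,T;L^2(0,R))$, we denote by $N_t\in\mathbb N\cup\{\infty\}$ the number of essential values of $y_t$. It is a lower semicontinuous function of $t$. In the next two statements, $\xi$ is the variable in $(0,R)$ and norms are taken in $L^2(0,R)$.

\begin{lemma}\label{lem:half}
Let $a$ be affine and positive on $[0,T]$. Set $b=a(0)$, $\lambda=1-a(T)/b$ and $\ell=(32\kappa T^2/b^2)^{1/3}$. If $y_0(\xi)=b\xi$, then
\[
\mathcal E:=\int_0^T\Bigl(\frac{a^2}2\|\partial_t(y/a)\|^2+\kappa N_t\Bigr)dt\ge R\,\frac{\kappa T}\ell\,\Lambda(\lambda).
\]
\end{lemma}
\begin{proof}
Assume $\mathcal E<\infty$, and let $\delta=T/n$. Put $t_0=0$, and for $1\le k\le n$ choose $t_k\in((k-1)\delta,k\delta)$ with $\delta N_{t_k}\le\int_{(k-1)\delta}^{k\delta}N_t\,dt$. Let $E_k$ be the finite set of essential values of $y_{t_k}/a(t_k)$. Define
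\[
\vartheta(t)=\int_0^ta^{-2},\qquad\text{so that}\qquad\frac1{\vartheta(t)}=b^2\Bigl(\frac1t-\frac\lambda T\Bigr).
\]
By the Cauchy--Schwarz inequality, the kinetic part of $\mathcal E$ is at least
\begin{equation}\label{e:disc}
\sum_{k=1}^n\frac{\|z^k-z^{k-1}\|^2}{2(\vartheta(t_k)-\vartheta(t_{k-1}))}
\end{equation}
with $z^k=y_{t_k}/a(t_k)$.

We now minimize \eqref{e:disc} separately for each $\xi$, under the constraints $z^0(\xi)=\xi$ and $z^k(\xi)\in E_k$. By dynamic programming, there is a minimizer of the form $z^k=\pi_k(z^{k-1})$. Here $\pi_k(x)$ is the smallest minimizer over $z\in E_k$ of a positive multiple of $(z-x)^2$ plus a function of $z$, so $\pi_k$ is nondecreasing. The level sets of $z^k$ therefore form a partition $\Pi_k$ into at most $N_{t_k}$ intervals, and $\Pi_{k-1}$ refines $\Pi_k$.

For $k\ge2$, pass from $\Pi_k$ to $\Pi_{k-1}$ by successive cuts, and give these cuts the label $k$. We obtain a binary forest whose roots are the cells of $\Pi_n$ and whose leaves are the cells of $\Pi_1$. To a cut of an interval of length $\psi$ into $\psi_1$ and $\psi_2$, associate the $L^2$-normalized function $H$ that is supported in the interval, constant on each part, and of mean zero. These functions are orthonormal. If the cut has label $k$, then
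\[
\langle z^0,H\rangle^2=\frac{\psi\psi_1\psi_2}4,\qquad\langle z^k,H\rangle=0 .
\]
The component along $H$ thus contributes at least $\psi\psi_1\psi_2/(8\vartheta(t_k))$ to \eqref{e:disc}. Also,
\[
\int_0^TN_t\,dt\ge\delta\sum_k\#\Pi_k=T\,\#\Pi_n+\sum_{\rm cuts}(k-1)\delta
\ge T\,\#\Pi_n+\sum_{\rm cuts}t_k-\int_0^\delta N_t\,dt .
\]

Measure lengths in units of $\ell$. A cut with label $k$ then contributes $\kappa T$ times its charge in Lemma \ref{lem:tree}, with $\theta=t_k/T$, and each root contributes $\kappa T$. The lengths $\psi$ of the leaves satisfy
\[
\sum_{\rm leaves}\frac{\psi^3}{12}\le\|z^1-z^0\|^2\le2\vartheta(t_1)\,\mathcal E .
\]
Hence $\max\psi\to0$ and $\sum_{\rm leaves}|V(\psi/\ell)|\to0$ as $n\to\infty$. Applying Lemma \ref{lem:tree} to each root gives
\[
\mathcal E+\kappa\int_0^\delta N_t\,dt\ge\kappa T\Bigl(\Lambda(\lambda)\frac R\ell-\sum_{\rm leaves}V(\psi/\ell)\Bigr),
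\]
and we let $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop:cell}
Let $a_0,a_1>0$, and let $y\in H^1(0,1;L^2(0,R))$ satisfy $y_0=a_0\xi$ and $y_1=a_1\xi$. Then
\[
\int_0^1\Bigl(\frac12\|\dot y_t-(y_1-y_0)\|^2+\kappa N_t\Bigr)dt\ge R\,e(a_0,a_1).
\]
\end{proposition}
\begin{proof}
Let $a(t)=(1-t)a_0+ta_1$. Since $a$ is affine,
\[
a^2\|\partial_t(y/a)\|^2=\|\dot y\|^2-\frac d{dt}\Bigl(\frac{\dot a}a\|y\|^2\Bigr).
\]
The integral of this expression over $(0,1)$ equals $\int_0^1\|\dot y-(y_1-y_0)\|^2dt$. We may therefore split the energy at any $T\in(0,1)$, and apply Lemma \ref{lem:half} on $[0,T]$ and, reversing time, on $[T,1]$.

For parameters $T,b,\lambda$ and the corresponding $\ell$, consider
\begin{equation}\label{e:f}
f_{T,b,\lambda}(\phi)=\frac{\kappa T}\phi+c_*b\sqrt{\frac{\kappa\phi}2}-\frac{\lambda b^2}{24T}\phi^2
=\frac{\kappa T}\ell\,\frac{1+V(\phi/\ell)}{\phi/\ell}.
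\end{equation}
Its first critical point is $\ell\sigma(\lambda)^{2/3}$. Its value there is $\kappa T\Lambda(\lambda)/\ell$, which is the bound per unit length in Lemma \ref{lem:half}. The two time intervals correspond to
\[
f_-=f_{T,\;a_0,\;-T(a_1-a_0)/a_0},\qquad f_+=f_{1-T,\;a_1,\;(1-T)(a_1-a_0)/a_1}.
\]
Whatever $T$ is, their sum is
\[
f_-+f_+=f_{1,\;a_0+a_1,\;(a_1-a_0)^2/(a_1+a_0)^2}.
\]

The first critical points $\phi_\pm(T)$ of $f_\pm$ depend continuously on $T$. As $T\to0$, $\phi_-$ tends to $0$ and $\phi_+$ has a positive limit; as $T\to1$ the roles are exchanged. Choose $T$ with $\phi_-=\phi_+$. Both functions have negative derivative before this point, so it is the first critical point of their sum. The value of the sum there is $e(a_0,a_1)$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:inf}
Let $\rho_0$ and $\mu$ be strictly dilute, and let $\nu_n\to0$. If the curves $\rho^n$ start at $\rho_0$ and $\rho^n_1\to\mu$ in $L^1$, then
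\[
\liminf_n\nu_n^{-2/3}\,\mathcal R_{\nu_n}(\rho^n)\ge\cB(\mu).
\]
\end{proposition}
\begin{proof}
We pass to a subsequence realizing the $\liminf$, which we may assume to be finite, and use the blow-up method of \cite{FM}. Write $\eps=\nu_n^{1/3}$, and let $X^n_t$ be the quantile function of $\rho^n_t$. For $R>0$, $0<\omega<1-R\eps$ and $0\le\xi\le R$, set
\[
y^n_t(\xi)=\frac{X^n_t(\omega+\eps\xi)-(1-t)X_0(\omega)-tX^n_1(\omega)}\eps-\xi .
\]

\emph{Step 1: the end times.}
We claim that, along a subsequence and for almost every $\omega$, we have $y^n_i\to a_i(\omega)\xi$ uniformly on $[0,R]$ for $i=0,1$. We treat $i=1$; the case $i=0$ is that of a constant sequence.

Let $U^n$ be the distribution function of $\rho^n_1$. For each $z$, the function $\eps^{-1}(U^n(\cdot+\eps z)-U^n)$ converges to $z\mu$ in $L^1(\R)$. The law of $X^n_1$ converges in total variation to that of $X_1$, and $X^n_1\to X_1$ almost everywhere. By Lusin's theorem, $\mu(X^n_1)\to\mu(X_1)$ in measure. It follows that
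\[
\eps^{-1}\bigl(U^n(X^n_1(\omega)+\eps z)-\omega\bigr)\to z\,\mu(X_1(\omega))\qquad\text{in measure on }(0,1).
\]
Along a subsequence this holds for almost every $\omega$ and all rational $z$. Since $\mu(X_1)>0$ almost everywhere, inverting these monotone functions of $z$ proves the claim.

\emph{Step 2: localization.}
Define
\begin{gather*}
M^n_t(\omega)=\frac1{\nu_n}\int_{X^n_t(\omega)}^{X^n_t(\omega+R\eps)}
\Bigl(\frac{\nu_n^2}8\frac{|\partial_x\rho^n_t|^2}{\rho^n_t}+L(\rho^n_t)\Bigr)dx,\\
\mathcal E^n(\omega)=\int_0^1\Bigl(\frac12\|\dot y^n_t-(y^n_1-y^n_0)\|^2_{L^2(0,R)}+M^n_t(\omega)\Bigr)dt .
\end{gather*}
Fubini's theorem and $\nu_n=\eps^3$ give
\[
\int_0^{1-R\eps}\mathcal E^n(\omega)\,d\omega\le R\,\eps^{-2}\,\mathcal R_{\nu_n}(\rho^n).
\]
By Fatou's lemma, and because $R$ is arbitrary, it suffices to prove that
\begin{equation}\label{e:local}
\liminf_n\mathcal E^n(\omega)\ge R\,e(a_0(\omega),a_1(\omega))-\kappa
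\end{equation}
for almost every $\omega$.

Fix $\omega$ as in Step 1, and take a subsequence that realizes a finite $\liminf$ in \eqref{e:local}. We may assume that $y^n\rightharpoonup y$ in $H^1(0,1;L^2(0,R))$. For each $t$, the functions $y^n_t+\xi$ are monotone and converge weakly. Hence $y^n_t\to y_t$ at the continuity points of $y_t$.

\emph{Step 3: counting interfaces.}
Fix $t$ and a subsequence along which $M^n_t$ is bounded. Let $\xi<\xi'$ be continuity points of $y_t$ in $(0,R)$. The interval $J^n$ between $X^n_t(\omega+\eps\xi)$ and $X^n_t(\omega+\eps\xi')$ carries the mass $\eps(\xi'-\xi)$, and its length is
\[
\eps\bigl(\xi'-\xi+y_t(\xi')-y_t(\xi)+o(1)\bigr).
\]
For each $\eta>0$ we have $\dist(r,\{0,1\})\le\eta+C_\eta L(r)$. Since $\int_{J^n}L(\rho^n_t)=O(\eps^3)$, it follows that
\[
\int_{J^n}\dist(\rho^n_t,\{0,1\})\,dx=o(\eps).
\]
Comparing mass and length, we see that $y_t(\xi')\ge y_t(\xi)$, and that $J^n$ contains a point at which $\rho^n_t\to1$. If $y_t(\xi')>y_t(\xi)$, it also contains a point at which $\rho^n_t\to0$.

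Suppose that $y_t$ has at least $N$ essential values. We can then choose continuity points $\xi_1<\xi_1'<\dots<\xi_N<\xi_N'$ with $y_t(\xi_i')<y_t(\xi_{i+1})$. In the corresponding intervals, $\rho^n_t$ makes $2(N-1)$ transitions between values tending to $1$ and values tending to $0$. This shows that
\[
\liminf_nM^n_t\ge\kappa(N_t-1).
\]
Now \eqref{e:local} follows from Fatou's lemma in $t$, weak lower semicontinuity and Proposition \ref{prop:cell}.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:sup}
If $\rho_0$ and $\mu$ are strictly dilute, then
\[
m_\nu\le\frac12W_2^2(\rho_0,\mu)+G(\mu)+\nu^{2/3}\cB(\mu)+o(\nu^{2/3}).
\]
\end{proposition}
\begin{proof}
We use Section \ref{sec:hier} on the probability space $(0,1)$, with $Y_i(\omega)=X_i(\omega)-\omega$. These functions are nondecreasing because the densities are at most $1$, and $Y_i'=a_i$ almost everywhere. The cells of $\cZ_j$ are intervals. Fix $\eta\in(0,1)$. Below, $C$ denotes constants depending only on $\rho_0$, $\mu$ and $L$, and $o(1)$ refers to $\nu\to0$ with all other choices fixed.

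\emph{Step 1: the partitions.}
Choose an integer $l$ with $2^{-l}\le\eta$. By the theorems of Lusin and Egorov, there is a compact set $K\subset(0,1)$ such that $a_0,a_1$ are continuous and positive on $K$, the functions $Y_0,Y_1$ are differentiable uniformly at the points of $K$, and
\[
4^l\int_{(0,1)\setminus K}(1+|Z|)^{2+2\beta}\,d\omega\le\eta .
\]
Extend $a_0|_K$ and $a_1|_K$ to positive continuous functions on $[0,1]$. In terms of these extensions, define
\[
\Sigma=a_0+a_1,\quad\lambda=\frac{(a_1-a_0)^2}{\Sigma^2},\quad\sigma=\sigma(\lambda),\quad
\phi=\Bigl(\frac{32\kappa\sigma^2}{\Sigma^2}\Bigr)^{1/3},\quad s=\frac{\sigma a_0}\Sigma,\quad s'=\frac{\sigma a_1}\Sigma .
\]

Tile $(0,1)$ by consecutive intervals with endpoints $\omega_0=0$ and $\omega_{i+1}=\omega_i+\eps\phi(\omega_i)$. Call a tile \emph{good} if it meets $K$, and let $B$ be the union of the others. The total length of the good tiles tends to $|K|$. The components of $B$ lie in distinct components of $(0,1)\setminus K$, and all but possibly the last have length at least $\eps\min\phi$. Their number is therefore $o(1/\eps)$.

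Let $2^{-j}\le\eps<2^{1-j}$, and let $n$ be an integer to be fixed in Step 2. On $B$ we take $s=s'=1/2$, and we let $\mathcal Q_k$ consist of the components of $B$ cut by $\cZ_{j-l+k}$. On a good tile we freeze the parameters at the left endpoint. There $\mathcal Q_k$ is the division into $2^k$ equal parts if $k\le n$, and it is $\mathcal Q_n$ cut by $\cZ_{j+k}$ if $k>n$.

Define $Y_t$ by \eqref{e:Y}. With the conventions $\alpha_{-1}=1-t$ and $\alpha'_{-1}=t$, we have for $0<t<1$
\begin{equation}\label{e:convex}
Y_t=\sum_{k\ge0}\Bigl((\alpha_{k-1}-\alpha_k)\,\E_kY_0+(\alpha'_{k-1}-\alpha'_k)\,\E_kY_1\Bigr).
\end{equation}
On each root the weights are nonnegative constants, and the two families sum to $1-t$ and $t$. Each $\E_kY_i$ is nondecreasing and, on a root, lies between the infimum and the supremum of $Y_i$ on that root. Thus $Y_t$ is a nondecreasing step function on $(0,1)$.

On each root, take the least $k$ with $s_k\le t\le1-s_k'$, and call the cells of $\mathcal Q_k$ in that root \emph{droplets} of generation $k$ at time $t$. Let $N_t$ now denote the total number of droplets. Then $\omega+Y_t(\omega)$ is the quantile function of the characteristic function of $N_t$ non-overlapping intervals. A root contributes
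\begin{equation}\label{e:count}
1+\sum_{k\ge0}(s_k+s_k')(\#\mathcal Q_{k+1}-\#\mathcal Q_k)
\end{equation}
to $\int_0^1N_t\,dt$, where the cells are counted inside the root.

\emph{Step 2: the energy with sharp interfaces.}
By Lemma \ref{lem:pierce}, the set $B$ contributes at most $C\eta\eps^2$ to \eqref{e:kin}. It contributes at most $(C\eta+o(1))/\eps$ to $\int N_t\,dt$.

On the union of the good tiles, for $k\ge n$ and small $\nu$,
\[
\#\mathcal Q_k\le C_K2^k/\eps,\qquad\|Y_i-\E_kY_i\|^2\le C_K4^{-k}\eps^2 ,
\]
with $C_K$ independent of $n$. The second bound follows from uniform differentiability for $k=n$, and from Lemma \ref{lem:pierce} for $k>n$. We fix $n$ so large that the terms with $k\ge n$ contribute at most $\eta\eps^2$ to \eqref{e:kin} and at most $\eta/\eps$ to $\int N_t\,dt$. We also require that the droplets of generation greater than $n$ in good tiles contribute at most $\eta/\eps$ to $\int N_t\,dt$.

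For $k<n$, uniform differentiability shows that the integral of $|\Delta_kY_i|^2$ over a good tile equals $\eps^3(4^{-k}\phi^3a_i^2/16+o(1))$. The same holds for $Y_1-Y_0$, with $a_1-a_0$ in place of $a_i$. Add one half of \eqref{e:kin} to $\kappa\nu$ times \eqref{e:count}. The initial $1$ and the terms with $k<n$ give, for one good tile,
\[
\eps^3\kappa\Bigl(1+\sum_{k<n}\bigl(2\sigma2^{-k/2}-\lambda\sigma^24^{-k}\bigr)+o(1)\Bigr)
\le\eps^3\kappa\Bigl(1+4c_*\sigma-\frac43\lambda\sigma^2+o(1)\Bigr).
\]
The right-hand side is $\eps^3(\phi\,e(a_0,a_1)+o(1))$. Summing over the good tiles, we obtain
\begin{equation}\label{e:sharp}
\frac12\int_0^1\|\dot Y_t-(Y_1-Y_0)\|^2dt+\kappa\nu\int_0^1N_t\,dt\le\eps^2\bigl(\cB(\mu)+C\eta+o(1)\bigr).
\end{equation}

\emph{Step 3: inserting the transition profile.}
Consider the droplets of generation $k\le n$ in good tiles. They are present during $[s_0,1-s_0']$ if $k=0$. If $k\ge1$, they are present during $[s_k,s_{k-1})$ and during $(1-s'_{k-1},1-s'_k]$. Shorten these last two intervals at their open ends by a fixed small proportion, so that at most $\eta/\eps$ is lost from $\int N_t\,dt$.

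On each time interval $J$ so obtained, the weight of $\E_kY_0$ or of $\E_kY_1$ in \eqref{e:convex} is bounded below independently of $\nu$. Since $a_0$ and $a_1$ are positive on $K$, the function $Y_t$ jumps by at least $c\eps$ at both ends of the droplet, for some $c>0$ independent of $\nu$. The droplet thus has length at least $c\eps$ and stays at distance at least $c\eps$ from the others, after decreasing $c$ if needed.

By the classical construction in \cite{Mo}, there is a nondecreasing profile $\Theta$, with $\sqrt\Theta$ Lipschitz, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, such that
\[
\int_\R\Bigl(\frac{\Theta'^2}{8\Theta}+L(\Theta)\Bigr)dx\le\frac\kappa2+\eta .
\]
We translate it so that $\int(\Theta-\mathbf 1_{(0,\infty)})\,dx=0$. Replacing $\mathbf 1_{[x_-,x_+]}$ by
\[
\min\Bigl\{\Theta\Bigl(\frac{x-x_-}\nu\Bigr),\Theta\Bigl(\frac{x_+-x}\nu\Bigr)\Bigr\}
\]
preserves the mass. It changes the quantile function by a function $\Psi=O(\nu)$ that does not depend on the position of the droplet.

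For each of the droplets above and each of its intervals $J$, add $\chi(t)\Psi$ to the quantile function, where $\chi(t)=\min\{1,\dist(t,\R\setminus J)/\eps\}$. Call the resulting curve $\rho$. For small $\nu$ the droplets still do not overlap. Each has a unimodal density bounded by $1$, which differs from $0$ and $1$ only on a set of length $O(\nu)$. The velocity changes by $O(\nu/\eps)=O(\eps^2)$, so the first term of \eqref{e:sharp} changes by $o(\eps^2)$.

Let $\rho'_t$ be the sum of the droplets with $\chi=1$, and let $\rho_t''=\rho_t-\rho_t'$. There are $O(1/\eps)$ pairs of a droplet and an interval $J$, and each has $0<\chi<1$ for a time at most $2\eps$. Therefore
\begin{gather*}
\int_0^1\Bigl(\frac{\nu^2}8I(\rho_t')+\int L(\rho_t)\,dx\Bigr)dt\le(\kappa+2\eta)\,\nu\int_0^1N_t\,dt+O(\nu),\\
\int_0^1|D\rho_t''|\,dt\le\frac{C\eta+o(1)}\eps,\qquad
\int_0^1|D\rho_t|\,dt\le2\int_0^1N_t\,dt\le\frac C\eps .
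\end{gather*}
Lemma \ref{lem:smooth} with $\gamma=\sqrt\eta$, together with \eqref{e:sharp}, gives
\[
m_\nu\le\frac12W_2^2(\rho_0,\mu)+G(\mu)+\eps^2\bigl(\cB(\mu)+C\sqrt\eta+o(1)\bigr).
\]
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Selection of minimizers}\label{sec:example}

\begin{proof}[Proof of Theorem \ref{th:exact}]
By Theorem \ref{th:upper}, $m_0$ is the minimum of $\frac12W_2^2(\rho_0,\cdot)+G$. Hence $\mathcal U_0$ consists of the geodesics from $\rho_0$ to the elements of $\mathcal V_0$. Proposition \ref{prop:sup} gives
\[
\limsup_{\nu\to0}\nu^{-2/3}(m_\nu-m_0)\le\inf_{\mathcal V_0}\cB .
\]

Let $\nu_n\to0$ and $\cF_{\nu_n}(\rho^n)\le m_{\nu_n}+o(\nu_n^{2/3})$. The sequence $(\rho^n)$ is relatively compact. Along any convergent subsequence, its limit lies in $\mathcal U_0$ and so ends at some $\mu\in\mathcal V_0$. The terms of $\cJ(\rho^n)$ converge separately, so $G(\rho^n_1)\to G(\mu)$. By (H3), $\rho^n_1\to\mu$ in $L^1$.

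The first two terms on the right of \eqref{e:excess} add up to at least $m_0$. Along this subsequence, Proposition \ref{prop:inf} therefore yields
\[
\liminf_n\nu_n^{-2/3}(m_{\nu_n}-m_0)\ge\cB(\mu).
\]
Thus $\mu$ minimizes $\cB$ in $\mathcal V_0$. As the sequence $\nu_n$ was arbitrary, the expansion follows.
\end{proof}

We close with a variant of the example in \cite[Section 3.2]{CN}. Let $L(r)=r(1-r)^2$ and $\rho_0=\mathcal N(0,1)$. Let $G$ vanish at the two measures
\[
\mu^{(1)}=\mathcal N(1/2,1),\qquad\mu^{(2)}=\mathcal N(0,9/4),
\]
and be $+\infty$ elsewhere. All three densities are strictly dilute, and both targets are at distance $1/2$ from $\rho_0$. Thus $m_0=1/8$, and $\mathcal U_0$ consists of the translation $\mathcal N(t/2,1)$ and the dilation $\mathcal N(0,(1+t/2)^2)$. These are the two minimizers in \cite{CN}, where the dilation is selected because $\ent\mu^{(2)}<\ent\mu^{(1)}$.

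Here the translation has $a_1=a_0$, and the dilation has $a_1=\frac32(a_0+1)-1>a_0$. To compare them, differentiate the critical value of \eqref{e:f}. The critical point satisfies $\phi^{3/2}\le\sqrt{32\kappa}/(a_0+a_1)$, so
\[
\frac{\partial e}{\partial a_1}=c_*\sqrt{\frac{\kappa\phi}2}-\frac{a_1-a_0}{12}\phi^2
\ge\Bigl(c_*-\frac23\Bigr)\sqrt{\frac{\kappa\phi}2}>0 .
\]
Hence $\cB(\mu^{(1)})<\cB(\mu^{(2)})$, and now the noise selects the translation. Since $\kappa=1/\sqrt2$ and $e(a,a)=\frac32(2c_*\kappa a)^{2/3}$, Theorem \ref{th:exact} gives
\[
m_\nu=\frac18+\frac32\bigl((1+\sqrt2)\,\nu\bigr)^{2/3}\int_\R\rho_0^{1/3}(1-\rho_0)^{2/3}\,dx+o(\nu^{2/3}).
\]

\end{document}
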